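# A Sharp Computational Threshold for the Pilot Length of Massive MIMO Systems with High-Order QAM under Learning with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many pilots a polynomial-time receiver needs for joint channel-and-data estimation in a multi-cell massive MIMO uplink with i.i.d. Rayleigh fading and uncoded QAM. The numbers of antennas and of symbols per block are fixed multiples, larger than one, of the total number of users $K$. The QAM order grows with $K$. A power of $\log K$ suffices if learning with errors (LWE) is subexponentially hard, and any small power of $K$ suffices if it is polynomially hard. For such orders and sufficiently high signal-to-noise ratio (SNR), we prove that the Bayes-optimal estimator has vanishing mean square error (MSE) with $\log K$ random pilots. Assuming LWE, the MSE of every polynomial-time receiver stays bounded away from zero with $(1-\epsilon)K$ pilots of any design. With $(1+\epsilon)K$ random pilots, a linear receiver succeeds. For Gaussian-shaped QAM and random pilots, we also find the exact error floor of polynomial-time receivers in the limit of high SNR and many antennas and symbols per user.

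## I. Introduction

A base station (BS) with a large array can separate many users once it knows their channels. If the pilot block is shorter than the number of users it hears, pilot-based estimates mix different users. The resulting interference, called *pilot contamination* [1], persists as the array grows. It can be reduced when users differ in received power [2] or in spatial covariance [3].

Wen, Wu, Wong, Schober and Ting [4] asked what is possible if channels and data are estimated jointly and optimally. Their replica calculation, which follows [5], predicts that negligible training suffices and that neighboring cells can be removed without their pilots or a power margin. They left open whether a practical receiver can achieve this.

The replica formula is now known to be inexact in general [6]. For discrete factors, simulations suggest a phase in which factorization is possible but hard [7], and low-degree bounds point the same way for independent component analysis [8]. The evidence in [7], [8] concerns problems without pilots. With $0.99K$ known pilots at high SNR, the BS already knows the channels up to one percent of their energy, and one might expect decision feedback to finish the job. We show that for high-order QAM it cannot, unless worst-case lattice problems are easy. Our findings, for $T_1$ pilots and under the growth conditions of Section III, are as follows.

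1. At high SNR, $T_1=\log K$ random pilots suffice for the Bayes-optimal estimator. It needs neither the pilots of other cells nor a power margin.
2. Under LWE, the threshold for polynomial-time receivers is $T_1/K=1$. The lower bound holds for every pilot design and for ordinary uniform QAM. It holds even if the receiver is told the desired user's channel and all symbols of all other users.
3. Under LWE, with shaped QAM and random pilots, the best polynomial-time MSE tends to $(1-T_1/K_{\rm eq})_+$ as the SNR and the numbers of antennas and symbols per user grow. Here $K_{\rm eq}$ counts the users received at the same power as the desired cell.

The reduction rests on one observation. The interference at a matched-filter output is a linear form in the other users' symbols, with unknown coefficients. Modulo the QAM grid, it is an LWE sample [9]. Pilots impose linear constraints on the coefficients, and we hide the LWE secret in the directions they leave free.

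The closest techniques are those for continuous LWE [10], [11], which hide discrete structure among Gaussian directions. Here all users are discrete, and the receiver holds a linear amount of arbitrary training. Dean and Goldsmith [12] relate lattice problems to MIMO decoding with a known channel and exponentially large constellations. In our regime decoding with a known channel is easy. Noiseless finite-alphabet identifiability goes back to [13], [14], and our noisy version uses nets in the manner of [15]. We know of no earlier sharp pilot threshold derived from a worst-case assumption.

## II. System Model

### A. Channel Model

There are $J$ cells with $K_1,\dots,K_J$ single-antenna users, and $K=\sum_jK_j$. The BS of cell 1 has $N$ antennas. In a block of $T$ symbols it observes

$$Y=K^{-1/2}HX+W,\qquad X=[X_p,\;X_d].\tag{1}$$

The entries of $H\in\mathbb C^{N\times K}$ are independent, and are $\mathcal{CN}(0,G_j)$ in the columns of cell $j$. The entries of $W$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$. The pilot block $X_p$ has $T_1$ columns and the data block $X_d$ has $T_2=T-T_1$. The pilots, data, channel and noise are independent. We write $h_k$ and $x_k$ for the channel and symbols of user $k$, and use the subscript 1 on matrices for cell 1.

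The number $J$ and the gains $G_j>0$ are fixed. As $K\to\infty$,

$$N/K\to\alpha>0,\qquad T/K\to\beta,\qquad T_1/K\to\beta_1\in[0,\beta),$$

each $K_j/K$ has a positive limit, and $K^{-O(1)}\le\sigma^2\le O(1)$.

Let $M=M(K)\le K^{O(1)}$ be an even square with $M\to\infty$. Put $d=\sqrt{6/M}$ and $\Lambda=d\,(\mathbb Z[i]+\frac{1+i}2)$. The data symbols are i.i.d. from one of two constellations, both of power $1+o(1)$.

- *Uniform QAM* is uniform on the $M$ points of $\Lambda$ in the centered square $\mathcal Q$ of side $\sqrt6$.
- *Shaped QAM* gives $p\in\Lambda$ a probability proportional to $e^{-|p|^2}$.

*Random pilots* are i.i.d. from the data constellation. In the lower bound of Theorem 2 we allow any $X_p$ with polynomially bounded entries. There we also allow superimposed pilots: $X_d=S+P$, where $S$ is the data and $P$ is any known matrix with $\|P\|=O(\sqrt K)$. Elsewhere $P=0$.

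### B. Bayes-Optimal and Efficient Estimators

As in [4], performance is measured by

$$\mathsf{mse}_X=\frac{\mathsf E\|\hat X_{1,d}-X_{1,d}\|_F^2}{K_1T_2},\qquad \mathsf{mse}_H=\frac{\mathsf E\|\hat H_1-H_1\|_F^2}{NK_1}.$$

The Bayes-optimal estimator is the posterior mean given $Y$ and $X_{1,p}$. A receiver or test is *efficient* if it is a randomized circuit of size polynomial in $K$. As is customary [10], we write algorithms over the reals, with polynomially many bits of precision understood. A quantity is *negligible* if it is $K^{-\omega(1)}$.

Let $\ell=\ell(K)\le\sqrt K$.

**Assumption LWE($\ell$).** For every fixed integer $\gamma\ge1$ the following holds, with $q$ a prime in $[K^{2\gamma},2K^{2\gamma}]$ and $m\le K^{O(1)}$. Let $B\in\mathbb Z_q^{m\times\ell}$ and $v\in\mathbb Z_q^\ell$ be uniform, and let $e\sim\mathcal N(0,K^{-2\gamma}I)$. Efficient tests distinguish $(B,\;Bv/q+e\bmod1)$ from uniform with only negligible advantage.

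By Regev's theorem [9], this holds if quantum circuits of size $K^{O(1)}$ cannot approximate the length of the shortest vector within factors $K^{O(1)}$ in worst-case $\ell$-dimensional lattices. The choice $\ell=K^\epsilon$ is the usual polynomial assumption. The choice $\ell=\log^3K$ is a subexponential one, with time and approximation factor $2^{O(\ell^{1/3})}$.

## III. MSE Analysis

### A. Unlimited Computation

**Theorem 1.** *Let $\alpha,\beta>1$, and suppose that*

$$M\le\min\{K,\sigma^{-2}\}^{r}\quad\text{for a fixed } r<1-1/\beta.\tag{2}$$

*Use either constellation, with $T_1\ge\log K$ random pilots of which only $X_{1,p}$ is known. Then the Bayes-optimal estimator has $\mathsf{mse}_X\to0$ and $\mathsf{mse}_H\to0$, and some detector has vanishing symbol error rate.*

*Proof:* See Appendix A.

The exponent $1-1/\beta$ is one user's share of the $K(1-K/T)$ degrees of freedom in Grassmannian signaling [16].

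### B. Polynomial Computation

The lower bounds use the hypothesis

$$\text{LWE}(\ell)\text{ holds, and }\ \frac{M}{\ell\log^3K}\to\infty.\tag{3}$$

**Theorem 2 (pilot threshold).** *Use either constellation.*

*(a) Assume (3) and $\beta_1<1$. There is a constant $c>0$, independent of $\sigma$ and $M$, with the following property. For every pilot design, every user $k$ and every efficient receiver,*

$$\liminf_{K\to\infty}\ \frac1{T_2}\mathsf E\|\hat x_{k,d}-x_{k,d}\|^2\ge c .$$

*This holds even if the receiver is given all pilots, the channel $h_k$, and all symbols of the other users.*

*(b) Let $\alpha,\beta_1>1$ and $M\sigma^2\to0$, with random pilots. A linear receiver that knows only $X_{1,p}$ has $\mathsf{mse}_X\to0$, and rounding its output gives a vanishing symbol error rate.*

*Proof:* See Appendices B and C for (a), and Appendix D for (b).

Let $\mathcal K$ be the set of all users with gain $G_1$, and let $\kappa=\lim|\mathcal K|/K$.

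**Theorem 3 (exact floor).** *Use shaped QAM and random pilots.*

*(a) Assume (3). For all $\alpha,\beta,\sigma$, every efficient receiver, even one that knows all pilots, has*

$$\liminf\mathsf{mse}_X\ge(1-\beta_1/\kappa)_+,\qquad\liminf\mathsf{mse}_H\ge G_1(1-\beta_1/\kappa)_+ .$$

*(b) If $\sigma\to0$, an efficient receiver that knows only $X_{1,p}$ has*

$$\limsup\mathsf{mse}_X\le(1-\beta_1/\kappa)_++\epsilon(\alpha,\beta),$$

*where $\epsilon(\alpha,\beta)\to0$ as $\alpha,\beta\to\infty$ with the other parameters fixed.*

*Proof:* See Appendices B and C for (a), and Appendix D for (b).

*Remark 1:* The only inefficient step in the detector of Theorem 1 is an NP search. An unconditional version of Theorem 2(a) would therefore separate P from NP.

## IV. Discussions

**Example 1 (Where the Gap Occurs).** Fix $\alpha,\beta>1$. Conditions (2) and (3) are compatible. Under subexponential LWE, take $M\asymp\log^7K$ and $\sigma^2=(\log K)^{-b}$ with $b>7\beta/(\beta-1)$. Each symbol then carries $O(\log\log K)$ bits. Alternatively, fix the SNR of each user, which means $\sigma^2\asymp1/K$ in (1). Then polynomial LWE suffices, with $M\asymp K^r$ for any $0<r<1-1/\beta$. In both cases the Bayes-optimal estimator needs at most $\log K$ pilots, and efficient receivers need $(1-o(1))K$.

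**Example 2 (Pilot Design and Power Margin).** Theorem 2(a) covers pilot reuse, optimized non-orthogonal pilots, and superimposed pilots [17] of any fixed relative power. None of them lowers the threshold. Theorem 3 shows what a power margin buys. With equal gains, $\kappa=1$ and the floor is $1-\beta_1$, however large $\alpha$ and $\beta$ are. If no other cell has gain $G_1$, the limiting floor is $(1-T_1/K_1)_+$. In both cases it is attained in the limit by subspace projection as in [2], followed by least squares.

**Example 3 (Gaussian Data).** Take one cell, unit gain and powers, Gaussian symbols and $0<\beta_1<1$. In the notation of [4, Proposition 1], $\Delta_{c,t}\le1$, so every solution has $\tilde q_H\ge\beta_1/(1+\sigma^2)$. That proposition therefore predicts

$$\mathsf{mse}_X\le\frac{(1+\sigma^2)(1+\sigma^2+\beta_1)}{\alpha\beta_1}.$$

The reflection argument in Appendix C shows unconditionally that $\liminf\mathsf{mse}_X\ge1-\beta_1$. The prediction thus fails for large $\alpha$. Negligible training is possible only through non-Gaussian structure in the data.

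## V. Conclusion

For high-order QAM at high SNR, we have proved the prediction of [4] that negligible training suffices for the Bayes-optimal estimator. Assuming LWE, no efficient receiver realizes this gain: the pilot threshold is one symbol per user heard by the BS. In this regime pilot contamination is a computational limit. Our results do not cover a fixed constellation such as QPSK at fixed $\sigma^2$, or receivers that exploit a channel code.

## Appendix

The letters $c,C$ denote positive constants that may depend on the fixed parameters. The norm $\|\cdot\|$ is the Euclidean or operator norm.

We use two standard facts. First, a matrix with dimensions $O(K)$ and independent centered uniformly sub-Gaussian entries has norm $O(\sqrt K)$, except with probability $e^{-cK}$. Second, let $m>m'$ be of order $K$, with ratio bounded away from 1. An $m\times m'$ matrix with i.i.d. QAM or $\mathcal{CN}(0,1)$ entries has all singular values in

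$$[\sqrt m-\sqrt{m'}-o(\sqrt K),\ \sqrt m+\sqrt{m'}+o(\sqrt K)]$$

with probability $1-o(1)$ [18]. The Wedin and Davis–Kahan perturbation bounds are in [19].

We always project estimates onto a ball, of bounded normalized radius, that contains the true value except with probability $e^{-cK}$. This increases the MSE only negligibly. Afterwards, events of probability $o(1)$ contribute $o(1)$ to it.

### A. Proof of Theorem 1

Choose $r'\in(r,1-1/\beta)$ and put $\delta=M^{-1/(2r')}$. By (2),

$$\sigma=o(\delta),\qquad\delta=o(d),\qquad\delta\ge K^{-1/2+c},\qquad(\delta/d)^{T/K}/\delta\to0.\tag{4}$$

**Lemma 1.** *Fix $C_0$. With probability $1-o(1)$, every $a\in\mathbb C^K$ with $\|a\|\le C_0$ and $\operatorname{dist}(X^{\mathsf T}a,\Lambda^T)\le\delta\sqrt T$ is within $C\delta$ of $\mathbb Z[i]^K$.*

*Proof:* Let $x$ be a column of $X$, and let $[\![\cdot]\!]$ be the distance to $\mathbb Z[i]$. For $m\in\mathbb Z[i]$,

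$$\phi_a(m):=\big|\mathsf Ee^{2\pi i\operatorname{Re}(\bar m\,a^{\mathsf T}x)/d}\big|\le\exp\Big(-c\sum_j\min\{1,[\![\bar ma_j]\!]^2/d^2\}\Big).\tag{5}$$

For uniform QAM this follows from the one-dimensional factors $|\sin(\pi\sqrt M\theta)/(\sqrt M\sin\pi\theta)|$. It extends to shaped QAM, whose law dominates a constant multiple of the uniform one.

*Step 1: $a$ is nearly sparse.* Let $t(a)$ be the norm of $a$ after deleting its $K_0=\lceil K/\log^2K\rceil$ largest entries. The remaining entries have modulus at most $C_0/\sqrt{K_0}$. By (4) and (5),

$$\phi_a(m)\le e^{-c|m|^2t(a)^2/d^2}\quad\text{for }|m|\le(d/\delta)\log K.$$

Poisson summation then gives

$$\mathsf E\sum_{p\in\Lambda}e^{-|a^{\mathsf T}x-p|^2/\delta^2}\le\frac{\pi\delta^2}{d^2}\sum_{m\in\mathbb Z[i]}e^{-\pi^2\delta^2|m|^2/d^2}\phi_a(m)\le\frac{C\delta^2}{\min\{d,t(a)\}^2},$$

since the larger frequencies contribute negligibly. The columns are independent, so Markov's inequality gives, for fixed $C_1$,

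$$\mathsf P\{\operatorname{dist}(X^{\mathsf T}a,\Lambda^T)\le C_1\delta\sqrt T\}\le\big(C\delta/\min\{d,t(a)\}\big)^{2T}.$$

For $t\ge\delta$, the set $\{\|a\|\le C_0,\ t\le t(a)\le2t\}$ contains a $\delta$-net of size $e^{o(K)}(Ct/\delta)^{2K}$. The factor $e^{o(K)}$ accounts for the positions and values of the $K_0$ largest entries.

The union bound over this net is at most $e^{-K}$ whenever $t\ge C_2\delta$, for a large constant $C_2$. For $t\ge d$ this follows from (4), and for $t<d$ from $\beta>1$. We sum over $O(\log K)$ dyadic values of $t$ and use $\|X\|\le C\sqrt T$. With high probability, every $a$ in the lemma has $t(a)\le C_2\delta$.

*Step 2: $a$ is nearly integral.* By Step 1, $a$ is within $C\delta$ of a point $a'$ in a fixed net of $K_0$-sparse vectors. This net has size $e^{o(K)}$, and $\operatorname{dist}(X^{\mathsf T}a',\Lambda^T)\le C_3\delta\sqrt T$.

Fix a small $\epsilon_0$, and choose $C_4$ with $\epsilon_0C_4^2>2C_3^2$. Suppose that $\mathsf P\{\operatorname{dist}(a'^{\mathsf T}x,\Lambda)>C_4\delta\}\ge\epsilon_0$. Except with probability $e^{-cT}$, at least $\epsilon_0T/2$ columns are then this far from $\Lambda$, contradicting the preceding bound. A union bound excludes all such net points.

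For the remaining points, $\phi_{a'}(m)\ge1-9\epsilon_0$ for all integers $1\le m\le m_0=\lfloor\epsilon_0d/(C_4\delta)\rfloor$. For small $\epsilon_0$, (5) forces $\operatorname{dist}(ma',\mathbb Z[i]^K)<d$ for these $m$.

Write $a'=g+u$ with $g\in\mathbb Z[i]^K$ and $\|u\|<d$. If $m<m_0$ and $\|mu\|<d$, then $\|(m+1)u\|<2d<1/2$. The nearest integer point to $(m+1)u$ is thus 0, so $\|(m+1)u\|<d$. By induction, $\|u\|<d/m_0=O(\delta)$. ∎

*Blind step.* Call $z\in\Lambda^T$ a *candidate* if $T/2\le\|z\|^2\le3T/2$ and $z$ is within $\delta\sqrt T/2$ of the row space of the best rank-$K$ approximation of $Y$.

The $K$th singular value of $K^{-1/2}HX$ is at least $c\sqrt K$, and $\|W\|=O(\sigma\sqrt K)$. By Wedin's theorem, the projections onto this row space and onto that of $X$ differ by $O(\sigma)=o(\delta)$. Hence the $4K$ *rotated rows* $\pm x_k,\pm ix_k$ are candidates. Also, every candidate $z$ is within $\delta\sqrt T$ of some $X^{\mathsf T}a$ with $\|a\|\le C_0$.

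By Lemma 1, $\|z-X^{\mathsf T}g\|=O(\delta\sqrt T)$ for some $g\in\mathbb Z[i]^K$ of bounded norm. Bernstein's inequality shows that all entries of $XX^\dagger/T-I$ are $o(1)$. Thus $\|X^{\mathsf T}g\|^2=(\|g\|^2+o(1))T$, which forces $\|g\|=1$.

Every candidate is therefore within $O(\delta\sqrt T)$ of a rotated row. It differs from that row in at most $p_0T$ positions, where $p_0=O(\delta^2/d^2)=o(1)$. A maximal $(\sqrt T/2)$-separated set of candidates contains exactly one representative of each rotated row.

*Labeling.* Permute the columns randomly before the blind step. The columns are exchangeable, so the pilot positions are then independent of the error positions. A representative has at least $T_1/4$ errors among the pilots with probability at most $2^{T_1}p_0^{T_1/4}$. Two distinct rotated rows agree in at least $T_1/2$ pilot positions with probability at most $2^{T_1}(C/M)^{T_1/2}$.

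Both bounds are negligible since $T_1\ge\log K$. So for each user of cell 1, only the correct representative matches its pilot in more than $3T_1/4$ positions. This gives a vanishing symbol error rate and $\mathsf{mse}_X\to0$.

*Channels.* Add one representative for each remaining user. Two representatives belong to the same user exactly when their inner product has modulus above $T/2$. We obtain $\hat X$ with $\|\hat X-UX\|_F=O(\delta K)$, where $U$ permutes and rotates the users outside cell 1.

Let $\hat H$ minimize $\|\sqrt KY-\hat H\hat X\|_F$ subject to $\|\hat H\|\le C\sqrt K$. The matrix $HU^{-1}$ is feasible and has residual $O(\delta K^{3/2})$. Hence $\|(\hat H-HU^{-1})UX\|_F=O(\delta K^{3/2})$, and so $\|\hat H-HU^{-1}\|_F=O(\delta K)$. Thus $\mathsf{mse}_H\to0$. The posterior means do at least as well as these estimates. ∎

### B. The Reduction from LWE

Assume (3) and $\beta_1<1$. Put

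$$\lambda=\min\{(M/\ell)^{1/3},\log^2K\},\qquad\rho^2=1/\lambda,\qquad n=\lceil\ell\lambda\rceil.$$

Then $e^{-c\lambda}$ is negligible and $M\rho^2/n\ge\lambda/2$. Let $\varphi_\theta$ be the density of $\mathcal{CN}(0,\theta)$. For $\theta\ge\rho^2/2$, Poisson summation gives, uniformly in $y$,

$$d^2\sum_{p\in\Lambda}\varphi_\theta(p-y)=1+\mathrm{negl}.\tag{6}$$

We generate each data symbol $s$ as part of an independent *record* $(b,\mu,s)$. The flag $b$ is 0 with probability $\eta$, and in that case $s=\mu$. If $b=1$, the center $\mu$ has density $f_0$, and $s$ is drawn in one of two ways.

- For a *lattice user*, $s\in\Lambda$ has probability proportional to $\varphi_{\rho^2}(s-\mu)$.
- For a *continuous user*, $s\sim\mathcal{CN}(\mu,\rho^2)$.

For shaped QAM, take $\eta=0$ and $f_0=\varphi_{1-\rho^2}$. Continuous users then send $\mathcal{CN}(0,1)$ data.

For uniform QAM, take $\eta=(1-\beta_1)/(4+4\beta)$. Let $f_0$ be a fixed symmetric piecewise polynomial density with finite Fisher information and compact support in the interior of $\mathcal Q$, such that $(1-\eta)f_0\le(1-\eta/2)/6$. By (6), a lattice user has $\mathsf P\{b=1,s=p\}\le1/M$ for $p\in\mathcal Q$, and negligible total mass outside $\mathcal Q$. Given $b=0$, draw $\mu\in\Lambda\cap\mathcal Q$ proportionally to the remaining mass.

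In both cases a lattice user has the required QAM law, up to negligible total variation. We also split $H=\bar H+\tilde H$ into independent Gaussian parts, with $\tilde H$ carrying a fraction $\rho^2$ of the variance.

The first lemma is the noise-flooding argument of [20].

**Lemma 2.** *Let $m=O(K)$ and $\nu_1\ge K^{-O(1)}$, and let $\gamma$ be a large enough constant. Let $\Gamma\in\mathbb Z_q^{m\times n}$ and $w\in\{\pm1\}^n$ be uniform, and let $e\sim\mathcal N(0,\nu_1^2I)$. Efficient tests distinguish $(\Gamma,\ \Gamma w/q+e\bmod1)$ from uniform with advantage $O(K^{-2})$.*

*Proof:* Apply LWE to each column, scale by $q$ and round. This lets us replace $\Gamma$ by $BV+E$, where $B\in\mathbb Z_q^{m\times\ell}$ and $V\in\mathbb Z_q^{\ell\times n}$ are uniform. Except with negligible probability, $|E_{ij}|\le qK^{1-\gamma}$.

Deleting $Ew/q$ from the second component costs at most $mnK^{1-\gamma}/\nu_1\le K^{-2}$ in total variation. Since $n-\ell\log_2q=\omega(\log K)$, the leftover hash lemma shows that $(V,Vw)$ is negligibly far from uniform. By LWE, $B(Vw)/q+e$ may now be replaced by a uniform vector. Finally, switch $BV+E$ back to $\Gamma$. ∎

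The next lemma is a multivariate form of the conversion in [10], using the convolution method of [21].

**Lemma 3.** *Let $D$ be a set of at most $T$ indices, $\mu\in\mathbb C^D$ and $0\prec\Sigma\preceq\rho^2I$. There is an efficient randomized map from $\xi\in(\mathbb C/d\mathbb Z[i])^D$ to $z\in\mathbb C^D$ with the following properties, up to negligible total variation.*

- *If $\xi$ is $\mathcal{CN}(0,\Sigma/2)$ modulo $d\mathbb Z[i]$, then $z=s+\mathcal{CN}(0,\Sigma)$, where $s$ consists of lattice symbols with centers $\mu$.*
- *If $\xi$ is uniform, the same holds with continuous symbols $s$.*

*In both cases the added noise is independent of $s$.*

*Proof:* Put $\Sigma'=\rho^2\Sigma(\rho^2I+\Sigma)^{-1}$, so that $\Sigma/2\preceq\Sigma'\preceq\rho^2I/2$. Add $\mathcal{CN}(0,\Sigma'-\Sigma/2)$ to $\xi$, and draw $\mu'\sim\mathcal{CN}(\mu,\rho^2I/2-\Sigma')$. Draw $\zeta\in\Lambda^D+\xi$ with weights $\prod_t\varphi_{\rho^2/2}(\zeta_t-\mu'_t)$. Output

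$$z=\mu+(I+\Sigma/\rho^2)(\zeta-\mu).$$

If $\xi$ is uniform, (6) shows that $\zeta$ is negligibly far from $\mathcal{CN}(\mu,\rho^2I-\Sigma')$. Then $z$ is negligibly far from $\mathcal{CN}(\mu,\rho^2I+\Sigma)$, as required.

Otherwise, lift $\xi$ to $\mathcal{CN}(0,\Sigma')$ and put $s=\zeta-\xi\in\Lambda^D$. Compare with the Gaussian experiment in which $\zeta\sim\mathcal{CN}(\mu',\rho^2I/2)$. By (6), the law of $(\mu',\xi,s)$ is, up to a factor $1+\mathrm{negl}$, the normalized restriction of the Gaussian law to $s\in\Lambda^D$.

In the Gaussian experiment, $s\sim\mathcal{CN}(\mu,\rho^2I)$. The vector $z-s=(\Sigma/\rho^2)(\zeta-\mu)+\xi$ has covariance $\Sigma$. It is independent of $s$, because their cross-covariance is $(\Sigma/\rho^2)(\rho^2I-\Sigma')-\Sigma'=0$. The restriction changes only the marginal of $s$. ∎

**Lemma 4.** *Fix a user $k$, and let each other user be lattice or continuous. Consider the view consisting of $Y$, all pilots, $\bar H$, $h_k$, all flags and centers, and all symbols of the other users. Efficient tests given this view distinguish whether $k$ is lattice or continuous with advantage $O(K^{-2})$.*

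*Proof:* Write $h=h_k$. Let $A$ be $X$ without row $k$, and $H_{-k}$ be $H$ without column $k$. Let $R$ consist of the pilot positions and the positions where user $k$ has flag 0. Let $D$ be its complement. Except with probability $e^{-cK}$,

$$|R|\le(1-c)K,\qquad|D|\ge T_2/2,\qquad\|h\|^2\le CK.\tag{7}$$

Condition on $h$, $\bar H$, the pilots, the flags and centers of user $k$, and all records in $R$. These have the same law under both hypotheses. By averaging, we may fix values satisfying (7) and build them into the circuit.

*Step 1: directions left free by the pilots.* Let $\Pi$ be the orthogonal projection onto $\ker A_R^{\mathsf T}$. Its rank is at least $cK$.

We use restricted invertibility [22, Theorem 3.1]. It states that if $m$ vectors in $\mathbb C^{m'}$ satisfy $\sum v_jv_j^\dagger=I$ and $m''<m'$, then some $m''$ of them have Gram matrix at least $(1-\sqrt{m''/m'})^2(m'/m)I$. Applied to the columns of $\Pi$, it gives a set $F$ of users with $|F|\ge cK$ and $\Pi_{FF}\succeq cI$. The matrix $L=\Pi_{\cdot F}\Pi_{FF}^{-1}$ satisfies

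$$A_R^{\mathsf T}L=0,\qquad(Ly)_F=y,\qquad\|L\|\le C.\tag{8}$$

Let $y\sim\mathcal{CN}(0,\tau^2I_F)$ and $e\sim\mathcal{CN}(0,\nu^2I_D)$, where $\tau^2=c_0\rho^2/K$ and $\nu^2=c_0\min\{\sigma^2,\rho^2\}$. Extend $e$ by zeros on $R$. For small $c_0$, the covariance of $h(Ly)^{\mathsf T}$ is dominated by that of $\tilde H_{-k}$. Likewise, the covariance of $K^{-1/2}he^{\mathsf T}$ is dominated by that of $W$. We can therefore write

$$H_{-k}=H^\circ+h(Ly)^{\mathsf T},\qquad W=W^\circ+K^{-1/2}he^{\mathsf T},$$

where $H^\circ,W^\circ$ have known Gaussian laws and are independent of $(y,e)$. Then

$$Y=K^{-1/2}(H^\circ A+hz^{\mathsf T})+W^\circ,\qquad z_R=x_{k,R},\qquad z_D=x_{k,D}+A_D^{\mathsf T}Ly+e.$$

Given $A_D$, the vector $A_D^{\mathsf T}Ly+e$ is Gaussian with a known covariance $\Sigma$. Except with negligible probability $\|A_D\|\le C\sqrt K$, and then $\Sigma\preceq\rho^2I$ for small $c_0$.

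Lemma 3, followed by adding any superimposed pilot, lets us generate the view from the other users' records and a vector $\xi$. It remains to show that, given these records,

$$\xi=(A_D^{\mathsf T}Ly+e)/\sqrt2\ \bmod d\mathbb Z[i]\tag{9}$$

is indistinguishable from uniform.

*Step 2: hiding the secret.* Split $F$ into $n$ groups $F_j$ of size at least $cK/n$. Draw $y'\sim\mathcal{CN}(0,\tau^2I_F/2)$, and let $y^{(j)}$ be its part supported on $F_j$. For uniform signs $w_j$, the sum $\sum_jw_jy^{(j)}$ has the law of $y/\sqrt2$. With $a_t$ denoting column $t$ of $A$, put

$$\omega_{tj}=a_t^{\mathsf T}Ly^{(j)}/d\ \bmod\mathbb Z[i],\qquad t\in D,\ j\le n.$$

Then (9) can be realized as $\xi_t/d=\sum_jw_j\omega_{tj}+e_t/(\sqrt2d)$.

Condition on $y'$ and on the records of users outside $F$. By (8), $\omega_{tj}$ is a known shift plus $\sum_{l\in F_j}s_{lt}y'_l/d$. Different pairs $(t,j)$ thus involve disjoint records and are independent. Let $\Gamma_{tj}\in\mathbb Z_q^2$ be the rounding of $q\omega_{tj}+g_{tj}$, with independent $g_{tj}\sim\mathcal{CN}(0,1)$.

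By Parseval's identity, the $\chi^2$-distance of $\omega_{tj}+g_{tj}/q$ from uniform on the torus is

$$\sum_{m\in\mathbb Z[i]\setminus\{0\}}e^{-2\pi^2|m|^2/q^2}\big|\mathsf Ee^{2\pi i\operatorname{Re}(\bar m\omega_{tj})}\big|^2 .$$

It does not depend on the shift. Let $s,s'$ be independent copies of the symbols of the group. The average of this distance over $y'$ is at most

$$O(q^2)\,\mathsf E\exp\big(-\pi^2\tau^2\|s-s'\|^2/(2d^2)\big).$$

Except with probability $e^{-c|F_j|}$, we have $\|s-s'\|^2\ge c|F_j|$. Moreover $\tau^2|F_j|/d^2\ge cM\rho^2/n\ge c\lambda$. The average is therefore negligible. Outside a negligible set of $y'$, every $\Gamma_{tj}$ is negligibly far from uniform.

*Step 3: embedding an instance.* Take an instance of Lemma 2 with $m=2|D|$ and $\nu_1=\nu/(2d)$. Read pairs of rows as real and imaginary parts. Draw $y'$ and the records outside $F$.

For each $(t,j)$, redraw $g_{tj}$ and the records of group $j$ at time $t$ until the rounding equals the given entry $\Gamma_{tj}$. Except with negligible probability, $Kq^2$ trials suffice. By Step 2, the resulting records have their correct law up to negligible error, independently of $(y',w)$. Let $\xi$ be $d$ times the second component of the instance.

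If the instance is uniform, $\xi$ is uniform and independent of the records. Otherwise

$$\xi_t/d=\sum_jw_j\Gamma_{tj}/q+e_t/(\sqrt2d).$$

Except with negligible probability, each $\Gamma_{tj}/q$ is within $K/q$ of $\omega_{tj}$ on the torus. The joint law of $\xi$ and the records is then within $O(TnK/(q\nu_1))\le K^{-2}$ of that in (9), for large $\gamma$. Lemma 2 completes the proof. ∎

### C. Proofs of Theorems 2(a) and 3(a)

Measure a receiver's normalized squared error against the centers $\mu$, shifted by $P$ if present, or against $\bar H$. This statistic is efficiently computable from the view in Lemma 4. It is bounded except on a negligible event, and its mean differs from the true MSE by $O(\rho)=o(1)$.

Consequently, making user $k$ continuous changes the MSE in Theorem 2(a) by $o(1)$. Making all users continuous, one at a time, changes the MSEs in Theorem 3(a) by $o(1)$, since the $K$ steps have total advantage $O(1/K)$. It remains to prove the bounds for continuous users. Here no restriction on computation is needed, and the receiver does not see the centers or $\bar H$.

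*Theorem 2(a).* Use $R,D,A,\Pi$ from Lemma 4, and assume (7). Without conditioning on $\bar H$, we can write $H_{-k}=H^\circ+hu^{\mathsf T}$, where $u\sim\mathcal{CN}(0,(c/K)\Pi)$ is independent of $H^\circ$.

Reveal $h,A,R,x_{k,R},H^\circ$ and $W$ to the receiver. The observation is then equivalent to $s_D+A_D^{\mathsf T}u$. The entries of $s_D$ are i.i.d. with density $f_0*\varphi_{\rho^2}$, whose Fisher information is bounded. Estimating $s_D$ is equivalent to estimating $A_D^{\mathsf T}u$.

The van Trees inequality [23] states that the error covariance of any estimator dominates the inverse of the sum of the prior and likelihood Fisher information matrices. In real coordinates on the range of $\Pi$, both matrices have norm $O(K)$ when $\|A_D\|\le C\sqrt K$. The squared error is therefore at least $(c/K)\|A_D^{\mathsf T}\Pi\|_F^2$.

The entries of $A_D$ are independent, have variance at least $c$, and are independent of $\Pi$. Hence

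$$\mathsf E\|A_D^{\mathsf T}\Pi\|_F^2\ge c|D|\operatorname{tr}\Pi\ge cKT_2 .$$

The event $\|A_D\|>C\sqrt K$ contributes negligibly to this expectation, and the bound follows. ∎

*Theorem 3(a).* We may assume $\beta_1<\kappa\le1$. All data are now i.i.d. $\mathcal{CN}(0,1)$. Let $\Pi_0$ project $\mathbb C^{\mathcal K}$ onto the orthogonal complement of the column space of $X_{\mathcal K,p}$, and put $U=I-2\Pi_0$. The reflection

$$(H_{\mathcal K},X_{\mathcal K})\mapsto(H_{\mathcal K}U,\;UX_{\mathcal K})$$

preserves $Y$, all pilots, and the joint law of channels and data given the pilots.

Average the error of any estimator over a configuration and its reflection. For the symbol in position $(k,t)$, the result is at least $|(\Pi_0X_{\mathcal K,d})_{kt}|^2$, which has conditional mean $(\Pi_0)_{kk}$. For an entry of $h_k$, the corresponding bound is $G_1(\Pi_0)_{kk}$. The pilot rows are exchangeable, so $\mathsf E(\Pi_0)_{kk}\ge1-T_1/|\mathcal K|$. ∎

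### D. Proofs of Theorems 2(b) and 3(b)

All bounds below hold with probability $1-o(1)$. Matrix error terms are in operator norm, and $^+$ denotes the pseudoinverse.

*Theorem 2(b).* Let $[Y_p]_K$ be the best rank-$K$ approximation of the received pilot block, and set

$$\hat X_{1,d}=X_{1,p}[Y_p]_K^+Y_d .$$

Without noise this equals $X_{1,p}X_p^+X_d=X_{1,d}$. The $K$th singular value of $K^{-1/2}HX_p$ is at least $c\sqrt K$. By Wedin's bound for matrices of equal rank, noise changes the pseudoinverse by $O(\sigma/\sqrt K)$. The estimation error is thus $O(\sigma\sqrt K)$. Its normalized squared Frobenius norm is $O(\sigma^2)$, and the symbol error rate after rounding is $O(M\sigma^2)$. ∎

*Theorem 3(b).* The case $\beta_1=0$ is trivial. First let $0<\beta_1<\kappa$, and put $\epsilon=\min\{\alpha,\beta\}^{-1/2}$. Constants in this paragraph and the next do not depend on $\alpha,\beta$. With $G$ the diagonal matrix of user gains,

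$$H/\sqrt N=QG^{1/2}+O(\epsilon),\qquad XX^\dagger/T=I+O(\epsilon),$$

for some $Q$ with orthonormal columns. Since $\sigma\to0$, we have $KYY^\dagger/(NT)=QGQ^\dagger+O(\epsilon)$.

Let $\hat Q$ contain the $|\mathcal K|$ eigenvectors of this matrix whose eigenvalues are nearest $G_1$. By the Davis–Kahan theorem, $\hat Q=Q_{\mathcal K}V+O(\epsilon)$ for a unitary $V$. Hence $Z=\sqrt{K/(NG_1)}\,\hat Q^\dagger Y$ satisfies

$$VZ=X_{\mathcal K}+EX+o(\sqrt K),\qquad\|E\|=O(\epsilon).$$

Set $\hat X_{1,d}=X_{1,p}Z_p^+Z_d$, which is unchanged if $Z$ is replaced by $VZ$. The smallest singular value of $X_{\mathcal K,p}$ is at least $c\sqrt K$. It follows that $\hat X_{1,d}$ equals the cell-1 rows of $(I-\Pi_0)X_{\mathcal K,d}$, up to an error $O(\epsilon\sqrt T)$. Therefore

$$\mathsf{mse}_X\le\mathsf E(\Pi_0)_{kk}+O(\epsilon)+o(1)=1-\beta_1/\kappa+O(\epsilon)+o(1).$$

If $\beta_1\ge\kappa$, use only $\lfloor\beta_1'K\rfloor$ of the pilots with $\beta_1'<\kappa$, and let $\beta_1'\uparrow\kappa$ slowly as $\alpha,\beta\to\infty$. ∎
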